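# Sharp Bounds for Partitioning Hierarchically Defined Parallel Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mao and Nicol studied the assignment of an $n$-node hierarchically defined graph to $p$ processors, where $p$ is a power of two, edges have unit weight, and all nodes have a common weight no smaller than the number of edges. For $p\ge4$ they showed that their heuristic PAIRING exceeds the optimal bottleneck cost by at most $\log p-2$, and by a factor of at most $33/32$. In the same model, we show that the sharp bounds are $\max\{0,\log p-3\}$ and $66/65$. We then give a linear-time heuristic that keeps these guarantees and also has additive error at most $\log(n/p)+7$. For bounded degree its error is $O(\sqrt{\log(n/p)})$. Finally, we prove that unless NP has quasi-polynomial algorithms, no polynomial-time algorithm achieves error $\log p-4$, or error $O(\log^{1-\varepsilon}(n/p))$, on all such graphs with large $p$.

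**Keywords:** approximation algorithms, load partitioning and balancing, hardness of approximation.

## 1 Introduction

The running time of a parallel program is governed by its busiest processor, which must both compute and communicate. We model the program as a weighted graph and give each processor a set of nodes. An edge is *external* to a set if exactly one of its ends lies in the set. The *load* of the set is the total weight of its nodes and external edges, and the *cost* of a partition is its largest load. The *error* of an algorithm is the amount by which its cost exceeds the optimal cost.

Mao and Nicol [9] introduced the heuristic PAIRING for this problem. Their Theorem 8 concerns hierarchically defined graphs (HDG), the trees built by repeatedly joining two trees of equal size. Under the assumptions recalled in Section 2, it bounds the error of PAIRING by $\log p-2$ and its ratio by $33/32$.

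Later work treats wider classes of graphs but does not give errors this small. Schuurman and Woeginger [10] gave an approximation scheme for weighted trees. It beats any fixed ratio, but the error it allows is a fixed fraction of the optimal cost, which here is $\Omega(n)$. Bansal et al. [3] approximate the largest communication cost while allowing parts of about twice the average size. Steurer [11] keeps exact balance in bounded-degree graphs with small separators, with a communication bound that is a power of $n/p$. For the *total* number of edges cut by an equi-partition of a tree, MacGregor [8] gave an $O(\log(n/p))$-approximation for bounded degree, and hardness results appear in [1], [6] and [7]. That objective is trivial on HDG, where $p-1$ cut edges always suffice.

In this paper, we determine the best error, as a function of $p$, that an efficient algorithm can guarantee in the model of [9]. For large $p$ it is exactly $\log p-3$, provided that NP has no quasi-polynomial algorithms. We also obtain error bounds that depend on the size $n/p$ of a part instead of on $p$.

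The paper is arranged as follows. Section 2 states the problem, and Section 3 presents the new heuristic, EXCHANGE. Sections 4 and 5 analyze PAIRING and EXCHANGE. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Problem formulation

The class $HDG(0)$ consists of the one-node graph. A graph is in $HDG(k)$ if it is formed from two disjoint members of $HDG(k-1)$, its *halves*, by adding one edge between them.

HDG PARTITION

INSTANCE: A graph $G\in HDG(k)$ with $n=2^k$ nodes, unit edge weights and a common node weight $w\ge n-1$, a number $p=2^l\le n$, and a bound $B$.

QUESTION: Does $G$ have a partition into $p$ parts of cost at most $B$?

All our theorems concern these instances. Logarithms have base 2. We write $s=n/p=2^m$ and assume $m\ge1$, since $m=0$ is trivial. Let $\Delta$ be the maximum degree of $G$.

The subgraphs with $2^j$ nodes that arise in the construction of $G$ are its *blocks of level $j$*. The edge joining the halves of such a block also has *level $j$*. A block of level $j$ has at most one external edge of each level above $j$, and no others. The blocks of level $m$ are called *cells*. The edges of level 1 form the unique perfect matching of the tree $G$, so repeated matching and contraction finds all blocks in $O(n)$ time.

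An *equi-partition* is a partition into parts of $s$ nodes. Let $\beta$ be the least number such that some equi-partition has at most $\beta$ external edges per part. Let $\pi$ be the largest number of external edges of a cell. Then $\beta\le\pi\le l$.

**Lemma 1.** *We have $cost(OPT)=sw+\beta$. Moreover, $\beta\ge\min\{\pi,3\}$ and $\beta\ge\Delta-m$.*

**Proof** A partition that is not an equi-partition costs at least $(s+1)w\ge sw+\beta$. This gives the first claim.

Suppose that deleting a node $v$ leaves $d$ components with at least $s$ nodes each. In an equi-partition, the part containing $v$ contains none of these components entirely. It therefore has an external edge in the direction of each, so $\beta\ge d$.

Both sides of an edge of level above $m$ have at least $s$ nodes. A node of degree $\Delta$ meets at least $\Delta-m$ such edges, so $\beta\ge\Delta-m$. Finally, any three or fewer external edges of a cell lie in distinct directions from some node of the cell. For three edges, take the node where the paths between their outer ends meet. Hence $\beta\ge\min\{\pi,3\}$. □

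## 3 A Heuristic

In each round, PAIRING repeatedly matches the lowest-labeled unpaired node along a heaviest available edge, breaking ties by label, and then contracts the pairs. As is implicit in the analysis of [9], we take the nodes to be labeled so that every block is an interval of labels. Round $j$ then produces the blocks of level $j$. Thus PAIRING returns the cells, and $cost(PAIRING)=sw+\pi$.

Our heuristic, EXCHANGE, breaks up the cells that have many external edges. It trades each fragment for a block of the same size taken from a lightly loaded cell, so the balance stays exact. (Steurer [11] also passes surplus nodes along a binary forest of processors, by a different rule.) Put

$$\tau=\max\{\Delta,\ \lceil2\sqrt m\,\rceil+5\}.$$

```
while a cell, or a half produced earlier, is unsplit
      and has more than tau external edges do
   split it into its two halves;
for each half H produced do
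   choose an unused cell host(H) with at most
      2 external edges;
   choose a block proxy(H) in host(H), of the same
      size as H, with at most 2 external edges;
for each split block H, with halves H' and H'', do
   fill(H) := proxy(H') + proxy(H'');
for each unsplit half H do fill(H) := H;
replace each split cell C by fill(C);
replace each host(H) by host(H) - proxy(H) + fill(H);
return this partition or the partition into cells,
   whichever costs less.
```

Section 5 shows that the required choices always exist.

## 4 How Far is PAIRING from Optimal?

In this section, we replace both inequalities of [9, Theorem 8] by sharp ones.

**Theorem 1.** *For every instance of* HDG PARTITION,

$$cost(PAIRING)-cost(OPT)\le\max\{0,\log p-3\}$$

*and*

$$\frac{cost(PAIRING)}{cost(OPT)}\le\frac{66}{65}.$$

*The first bound is attained for every $p$, and the second is attained for $p=16$.*

**Proof** We may assume $\pi>\beta$. Lemma 1 then gives $\beta\ge3$, so $l\ge4$ and $\pi-\beta\le l-3$.

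The ratio exceeds 1 by at most $(\pi-\beta)/(sw+3)$, and $sw+3\ge2^{l+2}+1$. The excess is therefore at most $1/65$ for $l=4$ and at most $3/257$ for $l\ge6$. For $l=5$ it is at most $1/129$ unless $s=2$, $\pi=5$ and $\beta=3$. In that case a cell with five external edges contains a node $v$ of degree at least 4. A two-node part that contains $v$ and has at most three external edges must consist of $v$ and an adjacent leaf. The edge at a leaf has level 1, so this part is the cell itself, a contradiction.

To attain the first bound, let $l\ge4$ and $s\ge l$. Divide a path of $s$ nodes into $l$ nonempty subpaths. Attach to the $i$th subpath one end of a path $P_i$ with $2^{i-1}s$ nodes. The result is in $HDG(m+l)$ and has $\pi=l$. Extend the $i$th subpath along $P_i$ to a part of $s$ nodes. List the remaining nodes of $P_1,\ldots,P_l$ in this order, each path toward its leaf, and cut the list into groups of $s$. For $i\ge2$ more than $s$ nodes of $P_i$ remain. So each group is one subpath, or two subpaths of which one ends in a leaf. Every part has at most three external edges, and $\beta=3$.

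To attain the second bound, take adjacent nodes $u$ and $v$. Attach paths of 2 and 4 nodes to $u$, and paths of 8 and 16 nodes to $v$. With $p=16$ and $w=31$, PAIRING costs 66. Let $u,u_1,u_2$ and $v,v_1,v_2$ run along two of the attached paths. Replacing the three cells on these nodes by $\{u,u_1\}$, $\{v,v_1\}$ and $\{u_2,v_2\}$ gives cost 65. □

## 5 The Performance of EXCHANGE

**Theorem 2.** *On every instance of* HDG PARTITION, *EXCHANGE runs in $O(n)$ time and returns an equi-partition with at most $\min\{\pi,\tau+4\}$ external edges per part. Its error is at most each of*

$$\max\{0,\log p-3\},\qquad \log\frac np+7,\qquad \max\Big\{\Delta+1,\ \Big\lceil2\sqrt{\log(n/p)}\,\Big\rceil+6\Big\}.$$

**Proof** A single node is never split, because $\tau\ge\Delta$. We first show that at most $p/2$ halves are produced. Put $u=\tau+1$. Let $a_j$ be the number of split blocks of level $j$, and let $\Phi_j$ be the sum of their numbers of external edges. Then $a_j\le\Phi_j/u$. Splitting a block exposes one edge, which is external to both halves, so

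$$\Phi_{j-1}\le\Phi_j+2a_j\le(1+2/u)\Phi_j.$$

A cell with $d\ge u$ external edges has at least $d-\tau\ge d/u$ of them at levels above $m+\tau$. The graph has fewer than $p/2^\tau$ such edges, each external to two cells. Hence $\Phi_m\le4up/2^u$. The number of halves is

$$2\sum_{j=1}^m a_j\le\frac{2\Phi_m}{u}\sum_{i=0}^{m-1}(1+2/u)^i\le\Phi_m(1+2/u)^m\le4up\,2^{3m/u-u}.$$

Since $u\ge2\sqrt m+6\ge8$, we have $3m/u\le3(u-6)/4$ and $\log u\le u/4+3/2$. The last expression is therefore at most $p/2$.

Contracting the cells gives a tree on $p$ nodes, at least $p/2$ of which have degree at most 2. So there are enough hosts, and none of them is split. If a host consists of $q$ blocks of some level, their numbers of external edges sum to at most $2(q-1)+2$. One of them can thus serve as the proxy.

Each $fill(H)$ has the size of $H$. Each proxy and each unsplit half is placed in exactly one new part. The result is therefore an equi-partition. An untouched cell has at most $\tau$ external edges, a replaced split cell has at most 4, and a replaced host has at most $2+2+\tau$. The numbers of external edges of all blocks can be computed bottom-up, and each host is scanned once, so the time is $O(n)$.

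The first error bound follows from Theorem 1. For the others we may assume $\pi>\beta$, so that $\beta\ge\max\{3,\Delta-m\}$ by Lemma 1. The error is then at most

$$\tau+4-\beta\le\max\big\{\min\{\Delta+1,\ m+4\},\ \lceil2\sqrt m\,\rceil+6\big\}.$$

Since $\lceil2\sqrt m\,\rceil\le m+1$, both bounds follow. □

In particular, the error never exceeds $\frac12\log n+2$, and it is $O(\sqrt{\log n})$ for bounded degree. The bound of [9] can be as large as $\log n-3$.

## 6 Can Any Algorithm Do Better?

In this section, we show that the first error bound of Theorem 2 cannot be lowered even by one, and that the exponent in the second cannot be lowered. Let QP be the class of problems solvable in deterministic time $2^{(\log N)^{O(1)}}$ on inputs of size $N$.

**Theorem 3.** *Consider polynomial-time algorithms that compute a partition for every instance of* HDG PARTITION.

*(a) Unless $P=NP$, none has error bounded by a constant.*

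*(b) Unless $NP\subseteq QP$, none has error at most $\log p-4$ for all sufficiently large $p$.*

*(c) Unless $NP\subseteq QP$, none has error $O(\log^{1-\varepsilon}(n/p))$ for a fixed $\varepsilon>0$, even when $p=\sqrt n$.*

As in [1] and [7], we encode numbers as sizes of subtrees. Our starting point, however, is a system of linear equations. A good partition will exist if the system has a solution with entries in $\{0,\pm1\}$, and only if it has a small integer solution.

### 6.1 Small integer solutions

The next lemma is a weak form of Dinur's hardness theorem for closest vectors in the maximum norm [5]. It uses her Hadamard rows and the consistent integer-valued local assignments of [4] and [5]. We include a proof because we need small coefficients. Unit vectors are denoted by $e_1,e_2,\ldots$.

**Lemma 2.** *Given a SAT instance of size $N$ and an integer $\gamma\ge2$, one can compute in time $N^{O(\log\gamma)}$ a matrix $A$, with entries in $\{0,\pm1\}$ and no zero column, such that the following holds. If the instance is satisfiable, then $Az=e_1$ has a solution with entries in $\{0,\pm1\}$. Otherwise every integer solution has $\|z\|_\infty>\gamma$.*

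**Proof** By the PCP theorem [2], there is a constant $\eta>0$ and a polynomial-time map to 3CNF formulas that preserves satisfiability and sends unsatisfiable instances to formulas in which every assignment falsifies at least an $\eta$ fraction of the clauses. Apply this map, and choose $d=O(\log\gamma)$ with $(1+\eta)^d>\gamma^2$.

For each set $U$ of at most $3d$ variables, introduce an unknown $f_U$. Also introduce an unknown $\mu_U(\alpha)$ for each assignment $\alpha\in\{\pm1\}^U$ that satisfies all clauses lying within $U$. For the other $\alpha$, put $\mu_U(\alpha)=0$. The equations are $f_\emptyset=1$, listed first, and

$$\sum_\alpha\mu_U(\alpha)\prod_{x\in W}\alpha(x)-f_W=0\qquad(W\subseteq U).$$

Every unknown occurs in some equation. A satisfying assignment gives a $\{0,\pm1\}$ solution, in which $\mu_U$ is the indicator of its restriction to $U$.

Now take an integer solution for an unsatisfiable formula. For $U\subseteq U'$, summing $\mu_{U'}$ over the variables outside $U$ gives $\mu_U$, since the two functions have the same Fourier coefficients. So every point of the support of $\mu_U$ extends to a point of the support of $\mu_{U'}$.

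Let $|U|\le3d-3$ and $\mu_U(\alpha)\ne0$. Extend $\alpha$ to a full assignment $\theta$ by choosing, for each $x\notin U$, a value with $\mu_{U\cup\{x\}}(\alpha,\theta(x))\ne0$. Let $U'$ be $U$ together with the variables of one clause. If $\alpha$ has only one extension in the support of $\mu_{U'}$, that extension agrees with $\theta$, and so $\theta$ satisfies the clause. Thus $\alpha$ has at least two extensions for at least an $\eta$ fraction of the clauses.

By averaging, some clause enlarges the whole support by a factor of at least $1+\eta$. After $d$ such steps from $U=\emptyset$, we reach a set $U$ for which $\mu_U$ has more than $\gamma^2$ nonzero values. Parseval's identity gives

$$2^{-|U|}\sum_{W\subseteq U}f_W^2=\sum_\alpha\mu_U(\alpha)^2>\gamma^2,$$

so some $|f_W|$ exceeds $\gamma$. □

### 6.2 Gadgets

We build the tree from cells of $s=2^m$ nodes. The *value* of an oriented edge $(u,v)$ is the number of nodes on the side of $u$, modulo $s$. Reversing an edge negates its value. For every node set $S$,

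$$|S|\equiv\sum_{(u,v):\ u\in S,\ v\notin S}value(u,v)\pmod s.\tag{1}$$

Indeed, for a single node the sum is $-(n-1)\equiv1$, and internal edges cancel when we add over $S$. We call the values $0$ and $\pm2^i$, for $0\le i<m$, *plain*. A *good part* is a set of $s$ nodes with at most three external edges. A *piece* is a node set with exactly one external edge.

Let $T_i\in HDG(i)$ be the rooted binomial tree: $T_0$ is one node, and $T_{i+1}$ is made by attaching the root of one copy of $T_i$ below the root of another.

For $0<x<2^j$, define $D_j(x)\in HDG(j)$ as follows. Let $2^c$ be the largest power of two dividing $x$. Join the roots of two copies of $T_c$ by a *special* edge, whose ends are the *left* and *right centers*. For $c<i<j$, attach a copy of $T_i$ by its root to the left center if bit $i$ of $x$ is 1, and to the right center otherwise. The left side of the special edge has $x$ nodes. Every other edge cuts off a binomial tree. We attach further edges only at centers and roots, so these other edges always have plain values.

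A *gadget* is specified by two or three positive integers with sum $s$, and is a chain of four cells $C_1,\ldots,C_4$.

- For a pair $(a,s-a)$, put $x=a$ and $C_1=D_m(a)$.
- For a triple $(a,a',a'')$ with $a''$ largest, we have $a,a'<s/2$. Put $x=a+a'$, and form $C_1$ by joining the right centers of $D_{m-1}(a)$ and $D_{m-1}(a')$. The joining edge has plain value $s/2$.

In both cases $C_2$ and $C_3$ are copies of $D_m(x)$, and $C_4$ is a copy of $T_m$. Join a right center of $C_1$ to the left center of $C_2$. Join the left center of $C_3$ to the right center of $C_2$ and to the root of $C_4$. The gadget has at most four special edges. It will meet the rest of the tree in at most two edges, both at the root of $C_4$.

**Lemma 3.** *Let $q\ge2$, and let $a_1,\ldots,a_q\in\{1,\ldots,s-1\}$ have sum zero and nonzero proper partial sums modulo $s$. There is a set of at most $3q$ gadgets, called a* kit, *whose nodes can be partitioned in either of two ways:*

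- closed, *into good parts;*
- open, *into good parts and $q$ pieces of sizes $a_1,\ldots,a_q$.*

*Up to sign, the value of each special edge is a term or a proper partial sum of the list. All other edges have plain values.*

**Proof** The cells of a gadget are good parts, which gives the closed partition.

If $q\le3$ and the integer sum is $s$, use one gadget. Its pieces are the left sides in $C_1$ and the right side of $C_3$. The rest of $C_1$ together with the left side of $C_2$ is a good part. So is the right side of $C_2$ together with the left side of $C_3$, and so is $C_4$.

If $q=3$ and the sum is $2s$, use the three gadgets $(a_i,s-a_i)$. Their pieces of sizes $s-a_i$ together form a good part.

If $q>3$, use the kits for $(a_1,a_2,-a_1-a_2)$ and $(a_1+a_2,a_3,\ldots,a_q)$, with terms reduced modulo $s$. The two extra pieces form a good part. The number of gadgets and the values of the special edges follow by induction. □

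### 6.3 Choosing the sizes

Fix a matrix $A$ with entries in $\{0,\pm1\}$ and nonzero columns $A_j\in Z^R$. Let $M$ bound its numbers of rows and columns. Fix powers of two $2\le r\le t$, and divide $\{1,\ldots,t\}$ into consecutive intervals $I_1,\ldots,I_r$ of length $t/r$.

A *label* is a $t$-tuple of vectors in $Z^R$, whose positions we call *lanes*. A label is *flat* if all its lanes are equal. We write $v[I]$ for the label with $v$ in the lanes of $I$ and zero elsewhere, and $v[i]$ for $v[\{i\}]$. For every lane $i$, column $j$ and sign $\sigma=\pm1$, define the following lists of labels.

- $L_i$ consists of $e_1[i]$ and $-e_1[i]$.
- $L_{j\sigma i}$ consists of $\sigma A_j[i]$, followed by $-\sigma A_{\rho j}e_\rho[i]$ for each row $\rho$ with $A_{\rho j}\ne0$.
- $K_{j\sigma}$ consists of $-\sigma A_j[1],\ldots,-\sigma A_j[t]$.

Each list has a flat sum, while its terms and proper partial sums are not flat. The lists have at most $8tM^2$ terms in all. Let $\Lambda$ consist of zero, all these terms and proper partial sums, the labels $e_1[I_1\cup\cdots\cup I_g]$ for $g<r$, and the negatives of all of them. Then $|\Lambda|\le35tM^2$, and the entries of these labels lie in $\{0,\pm1\}$. Put

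$$b=20t\lceil\log(tM)\rceil,\qquad m=(r+2)b,\qquad s=2^m.$$

**Lemma 4.** *In time polynomial in $s$, one can find positive integers $x_1,\ldots,x_r,y_1,\ldots,y_t$ and an additive map $h$ from labels to residues modulo $s$, vanishing on flat labels, such that:*

*(i) $h(e_1[i])\equiv-y_i$ for all $i$, $\ \sum_gx_g=s$, and $x_g+\sum_{i\in I_g}y_i=s$ for all $g$;*

*(ii) the numbers $x_g-1$, for $g<r$, are multiples of $r$, and no two have a binary 1 in the same position;*

*(iii) if $X$ is a sum of $t$ members of $\Lambda$ and $h(X)$ is a sum of $t$ plain values, then $X$ is flat.*

**Proof** Let $i_g$ be the last element of $I_g$. Take as free parameters the $x_g$ with $g<r$, the $y_i$ with $i\notin\{i_1,\ldots,i_r\}$, and the $h(e_\rho[i])$ with $\rho\ge2$ and $i<t$. Everything else is determined by (i) and by the vanishing of $h$ on flat labels. These two requirements agree, since (i) gives $\sum_iy_i=(r-1)s$.

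We choose each free $x_g$ among the numbers $1+u2^{(g+1)b}$ with $1\le u<2^b$, and every other parameter among $1,\ldots,2^b-1$. This ensures (ii). All candidates are below $2^{(r+1)b}$, and $2t<2^b$. It follows that every $x_g$, including $x_r$, exceeds $2^{2b}$. Hence $s-x_g>2^{2b}$ for every $g$, and $y_{i_g}>2^{2b}-t2^b>0$.

Write $X_{\rho,i}$ for entry $\rho$ in lane $i$ of $X$. Then

$$h(X)\equiv\sum_{g<r}(X_{1,i_g}-X_{1,t})x_g+\sum_g\sum_{i\in I_g\setminus\{i_g\}}(X_{1,i_g}-X_{1,i})y_i+\sum_{\rho\ge2}\sum_{i<t}(X_{\rho,i}-X_{\rho,t})h(e_\rho[i]).$$

If $X$ is a sum of $t$ members of $\Lambda$ and is not flat, this is a nonzero integer linear form in the parameters, with coefficients at most $2t$ in absolute value. Condition (iii) thus forbids at most

$$\big(35tM^2(2m+1)\big)^t\le\big(3500(tM)^4\big)^t<2^b-1$$

linear congruences, where we used $m\le40t^3M$.

Choose the parameters one at a time, and consider each congruence when its last parameter with a nonzero coefficient is chosen. Since $2t\cdot2^{(r+1)b}<s$, the congruence excludes at most one candidate. So a candidate always remains. □

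### 6.4 The reduction

**Lemma 5.** *Let $l\ge\max\{t,\ 9+\log(tM^2)\}$ be an integer and $p=2^l$. In time polynomial in $ps$, one can construct $G\in HDG(l+m)$ such that:*

*(i) if $Az=e_1$ has a solution with entries in $\{0,\pm1\}$, then $\beta\le t/r+2$;*

*(ii) if $\beta<t$, then $Az=e_1$ has an integer solution with $\|z\|_\infty\le48t$.*

**Proof** *Construction.* By Lemma 4(iii), $h$ is nonzero on the members of $\Lambda$ that are not flat. So Lemma 3 applies to the image under $h$ of each list of Section 6.3. We name each kit after its list. Together the kits use at most $24tM^2\le2^{l-4}$ gadgets. Add dummy gadgets, each made of four copies of $T_m$ whose roots form a path, to reach exactly $2^{l-4}$.

The *hub* is a cell built on a path $c_1,\ldots,c_r$. For $\log r\le i<m$, attach a copy of $T_i$ to $c_g$ if $g<r$ and bit $i$ of $x_g-1$ is 1. If there is no such $g$, attach it to $c_r$. By Lemma 4(ii), the hub is in $HDG(m)$, and the set $Q_g$ consisting of $c_g$ and its attached trees has $x_g$ nodes.

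The hub has $t$ *legs*, each a chain of cells. The first cell of leg $i$ is $D_m(y_i)$. Its left center is joined to $c_g$, where $i\in I_g$. The later cells are copies of $T_m$, whose roots lie on a path starting at the right center. Leg $i$ has $2^{i-1}$ cells for $i<t$, and leg $t$ has $3\cdot2^{l-2}-2^{t-1}$ cells. Finally, continue the path of leg $t$ through the roots of the last cells of all the gadgets.

A chain of $2^i$ members of $HDG(j)$ is in $HDG(i+j)$. Hence the hub and the first $t-1$ legs form a member of $HDG(m+t-1)$. The rest of the tree divides into consecutive hierarchically defined graphs with $2^{t-1},2^t,\ldots,2^{l-1}$ cells. The last of these has one half in leg $t$, and the gadgets form its other half. Thus $G\in HDG(l+m)$.

*Proof of (i).* For each $g$, make one part from $Q_g$ and the left sides of the first cells of the legs $i\in I_g$. It has $s$ nodes and at most $t/r+2$ external edges. All other parts will be good.

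Open every kit $L_i$. Join its piece of size $y_i$ to the right side of the first cell of leg $i$, which has $s-y_i$ nodes and at most two external edges. This leaves a piece of size $h(e_1[i])$.

Whenever $z_j=\sigma\ne0$, open $K_{j\sigma}$ and all the kits $L_{j\sigma i}$, and pair their pieces of sizes $h(-\sigma A_j[i])$ and $h(\sigma A_j[i])$. The pieces now left have sizes $h(\pm e_\rho[i])$. In each lane, the corresponding signed unit vectors sum to $e_1-Az=0$. So these pieces also fall into pairs of total size $s$. Close all other kits, and take the remaining cells as parts.

*Proof of (ii).* We label the oriented edges by members of $\Lambda$, so that reversing an edge negates its label.

- The edge $(c_g,c_{g+1})$ gets the label $e_1[I_1\cup\cdots\cup I_g]$.
- The special edge in the first cell of leg $i$, oriented from right to left, gets $e_1[i]$.
- A special edge of a kit gets the signed term or partial sum of its list supplied by Lemma 3.

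By Lemmas 3 and 4(i), the value of each of these edges is $h$ of its label. Every other edge has a plain value and gets the label zero.

Take an equi-partition with fewer than $t$ external edges per part. For a part $S$, let $X(S)$ be the sum of the labels of the edges leaving $S$, plus the flat label $e_1[\{1,\ldots,t\}]$ if $c_r\in S$. By (1) and Lemma 4(iii), $X(S)$ is flat. Let $v(S)$ be the vector common to its lanes. The edge labels cancel when we add over all parts, so

$$\sum_Sv(S)=e_1.\tag{2}$$

The contributions to $X(S)$ of the hub edges and the added flat label telescope to

$$\sum_{g:\ c_g\in S}e_1[I_g].\tag{3}$$

Say that an edge *belongs to lane $i$* if it joins leg $i$ to the hub, lies in the first cell of leg $i$, or lies in one of the kits $L_i$ or $L_{j\sigma i}$. No edge belongs to two lanes. So for each part $S$ there is a lane $i$ to which none of its external edges belongs.

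Let $i\in I_g$. Then $c_g\notin S$, for otherwise $S$ would contain $c_g$ and all $s$ nodes of the first cell of leg $i$. By (3), lane $i$ of $X(S)$ therefore receives contributions only from special edges of the kits $K_{j\sigma}$. Each such edge contributes $0$ or $\pm A_j$. Hence

$$v(S)=\sum_jz_j(S)A_j,$$

where the integer $z_j(S)$ is bounded in absolute value by the number of special edges of $K_{j,+1}$ and $K_{j,-1}$ that are external to $S$. These two kits have at most $24t$ special edges, each external to at most two parts. Thus $z_j=\sum_Sz_j(S)$ satisfies $|z_j|\le48t$, and (2) says that $Az=e_1$. □

**Proof of Theorem 3** Given a SAT instance of sufficiently large size $N$, apply Lemma 2 with $\gamma=48t$, so that $M=N^{O(\log t)}$. Then apply Lemma 5, and put $w=n-1$. A satisfiable instance gives $\beta\le t/r+2$, and an unsatisfiable one gives $\beta\ge t$. By Lemma 1, an algorithm with error less than $t-t/r-2$ distinguishes the two cases. Note that $\log n=l+O(rt\log(tM))$.

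(a) Take $r=t$ to be an arbitrarily large constant power of two, and take the least permitted $l$. Then $n=N^{O(1)}$, and the gap is $t-3$.

(b) Take $r=t=l$ to be the least power of two that is at least $\log^2N$. This is permitted, because $\log(tM^2)=O(\log N\log\log N)$. Then $\log n=O(\log^6N)$, and the two cases are $\beta\le3$ and $\beta\ge\log p$.

(c) We may assume $\varepsilon<1$. Take $r=2$, take $t$ to be the least power of two that is at least $(\log N)^{2/\varepsilon}$, and take $l=m$. Then $p=\sqrt n$, and $n$ is quasi-polynomial in $N$. Moreover, $m=O(t\log N\log\log N)=o(t^{1+\varepsilon})$. So $m^{1-\varepsilon}=o(t)$, while the gap is $t/2-2$. □

## 7 Conclusion

For hierarchically defined graphs in the model of Mao and Nicol, we found the exact worst-case error and ratio of PAIRING. We gave a linear-time heuristic with the further error bounds $\log(n/p)+7$ and $O(\Delta+\sqrt{\log(n/p)})$. Unless $NP\subseteq QP$, no polynomial-time algorithm can lower the bound $\log p-3$ for all large $p$, or lower the exponent of $\log(n/p)$ for unrestricted degree. Our hard instances have nodes of large degree, and we do not know whether the square-root bound is the best possible for bounded degree.
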